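# A Short Proof of the Cover Inequalities for Optimal Network Response

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg, Leyffer and Safro limit the infection probability of a network node by a quadratic 0–1 constraint whose bilinear terms form a tree. They show that a violating point gives a valid cover inequality whenever a testable condition on the tree weights holds. This note gives a simpler proof under the same hypotheses. Once the tree is suitably rooted, replacing each product by its child variable yields a linear knapsack constraint with nonnegative coefficients, and the inequality is an ordinary cover of that constraint. The companion statement on extended covers can fail for dependent infection events, as a six-node example shows. We prove it as stated for independent events, and for arbitrary events under a stronger extension condition.

**Keywords:** Nonlinear integer programming, cover inequalities, knapsack relaxation, probability bounds, network optimization.

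**AMS-MSC2010:** 90C10, 90C35, 90C57.

## 1 Introduction and Background

An operator facing an epidemic or a cyber attack must decide which nodes of a network to close. Goldberg, Leyffer and Safro [5] model this decision as an integer program in which every open node must have a small probability of infection. They estimate that probability by Hunter's bound [6] and strengthen the resulting quadratic formulation with cover inequalities. We first recall how these inequalities were justified, and then describe the earlier ideas on which our argument draws. Numbered statements of [5] refer to the manuscript dated May 13, 2015.

### 1.1 Covers of a Nonmonotone Constraint

For a knapsack constraint with nonnegative coefficients, cover inequalities are immediate, because every superset of an overweight set is overweight [2]. The same holds for nondecreasing submodular constraints [1]. The constraint of [5] is not monotone, so opening more nodes can remove a violation. The main validity result of that paper, Proposition 4, gives a condition that rules this out. Its extended covers and its separation procedure both build on this result.

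The proof in [5], the only one we know of, compares the quadratic function at two nested sets. A preliminary lemma expands the difference, bounds the bilinear terms among the added nodes, and rewrites the remainder through marginal values. The proposition then averages these values to obtain a convex combination of the violated value and the right-hand side. When all neighbors are open, the violated value has weight zero, so the required strict inequality needs a further argument.

In contrast, our proof evaluates one linear function at one point. It needs neither the comparison lemma nor the convex combination, and it includes the case in which all neighbors are open. It also explains the result: the inequalities are classical covers of a linear relaxation.

### 1.2 Linear Relaxations and Rooted Trees

The ingredients are old. Bounding a product of binary variables by one of its factors is standard, and Balas and Mazzola [3] systematically derive linear inequalities from linear bounds on multilinear functions. Pairing each edge of a rooted tree with its child underlies the usual proof of Hunter's bound [6, 8]. That pairing is implicit in one step of [5, Lemma 3], and Dettori and Di Gregorio [4] use it for a different family of inequalities. Our contribution is to apply it to the whole constraint, with a root chosen so that the given point remains infeasible.

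The same relaxation lets us examine the extended covers of [5, Proposition 5]. That statement is false in full generality (Example 2). It is true for independent events, the setting of the experiments in [5], and it can be repaired in general (Proposition 3).

## 2 Preliminaries and Models

Let $G=(V,E)$ be a graph, let $N(i)$ be the set of neighbors of $i$, and let $x_i=1$ indicate that $i$ is open. For $j\in N(i)$, let $F_{ij}$ be the event that $j$, if open, infects $i$. Put $q_{ij}=P(F_{ij})$ and $r_{ijk}=P(F_{ij}\cap F_{ik})$, so that

$$0\le r_{ijk}\le \min\{q_{ij},q_{ik}\}. \tag{1}$$

The models of [5] maximize $u(x)=\sum_{\{i,j\}\in E}W_{ij}x_ix_j$ over $x\in\{0,1\}^V$, given thresholds $T_i\in[0,1]$. For independent events the constraints are

$$x_i-\prod_{j\in N(i)}(1-q_{ij}x_j)\le T_i,\qquad i\in V. \tag{2}$$

For arbitrary events, let $\mathcal T_i$ be a maximum-weight spanning tree of the complete graph on $N(i)$ with weights $r_{ijk}$. The quadratic model has the constraints

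$$g_i(x)\equiv M_ix_i+\sum_{j\in N(i)}q_{ij}x_j-\sum_{\{j,k\}\in\mathcal T_i}r_{ijk}x_jx_k\le M_i+T_i,\qquad i\in V. \tag{3}$$

Here $M_i\ge0$ is large enough to make the constraint redundant when $x_i=0$. We take $M_i=\sum_jq_{ij}$ when constructing instances.

Cutting planes are motivated by the following fact from [5, Propositions 1 and 2].

**Proposition 1.** *Maximizing $u$ subject to (2), or subject to (3), is $\mathcal{NP}$-hard even when all $W_{ij}=1$.*

Appendix A gives a single short reduction for both models. It is not used in Section 3.

## 3 Valid Inequalities from a Rooted Tree

Fix a node $i$ and drop it from the notation, writing $N,q_j,r_{jk},\mathcal T,M,g$. Let $b=M+T_i$, so the constraint reads $g(y)\le b$.

### 3.1 Cover Inequalities

Let $e^j$ be the $j$th unit vector. The next statement is the main result, [5, Proposition 4].

**Proposition 2.** *Let $x\in\{0,1\}^V$, $A=\{j\in N\mid x_j=1\}$ and $S=A\cup\{i\}$. Suppose that $\Delta\equiv g(x)-b>0$ and that*

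$$g(x+e^j)-g(x)-q_j\ \ge\ -\frac{\Delta}{|N\setminus A|}\qquad\text{for all } j\in N\setminus A. \tag{4}$$

*Then every $y\in\{0,1\}^V$ with $g(y)\le b$ satisfies $\sum_{j\in S}y_j\le|S|-1$.*

*Proof.* Root $\mathcal T$ at a node $\rho$, to be chosen below. For $j\ne\rho$, let $j'$ be the parent of $j$ and put $w_j=q_j-r_{jj'}$. Put $w_\rho=q_\rho$. By (1), the linear function $L(y)=My_i+\sum_{j\in N}w_jy_j$ has nonnegative coefficients. For every binary $y$,

$$g(y)-L(y)=\sum_{j\in N\setminus\{\rho\}}r_{jj'}\,y_j(1-y_{j'})\ \ge\ 0. \tag{5}$$

Call a tree edge a *boundary edge* if exactly one of its ends is in $A$. Condition (4) says that the boundary edges at each $j\in N\setminus A$ weigh at most $\Delta/|N\setminus A|$ in total. Hence all boundary edges together weigh at most $\Delta$. Let $\rho$ be the end in $A$ of a heaviest boundary edge. If there is none, take any $\rho\in A$; this set is nonempty because $g(x)>M$.

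At $y=x$, the sum in (5) is the weight of the boundary edges whose child is in $A$. It omits the chosen heaviest edge, so it is zero or less than the total boundary weight. Either way it is less than $\Delta$, and therefore $L(x)>b$. If $y_j=1$ for all $j\in S$, then

$$g(y)\ge L(y)\ge L(x)>b. \qquad\square$$

The proof uses only (1), the nonnegativity of $M$ and $T_i$, and the fact that $\mathcal T$ is a tree. It needs no independence. It also uses (4) only through the bound $\Delta$ on the total boundary weight, so that weaker hypothesis suffices.

In polyhedral terms, $S$ is a cover of the knapsack constraint $L(y)\le b$. As observed in [5], it need not be a cover of the row obtained by substituting variables $u_{jk}$ for the products and complementing them. Our knapsack arises from the substituted row by adding the linearization inequalities $u_{jj'}\le y_j$ with multipliers $r_{jj'}$.

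**Example 1.** The constraint of [5, Example 1] is

$$\tfrac32y_1+\tfrac12(y_2+y_3+y_4)-\tfrac14(y_2y_3+y_3y_4)\le2,$$

with $i=1$ and $x=(1,1,1,0)$. The only boundary edge is $\{3,4\}$, and its weight equals $\Delta=\frac14$. Rooting at node 3 gives

$$\tfrac32y_1+\tfrac14y_2+\tfrac12y_3+\tfrac14y_4\le2,$$

for which $\{1,2,3\}$ is a cover. The choice of root matters: rooting at node 4 would give $L(x)=2$.

### 3.2 Extended Cover Inequalities

Keep the hypotheses of Proposition 2. In [5], a set $X\subseteq N\setminus A$ is an extension of the cover if

$$q_j-\sum_{k\in A\cup X:\ \{j,k\}\in\mathcal T}r_{jk}\ \ge\ \max_{\ell\in A}q_\ell\qquad\text{for all } j\in X. \tag{6}$$

(The maximum is written there over $S$. We omit $\ell=i$, for which $q_\ell$ is undefined.) Proposition 5 of [5] asserts that (6) implies the validity of

$$(|X|+1)\,y_i+\sum_{j\in A\cup X}y_j\ \le\ |A|+|X|. \tag{7}$$

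Its proof expands $g$ without the neighbors outside $A\cup X$. Opening such a neighbor can lower $g$, and the following example shows that the assertion can then fail.

**Example 2.** Let $G$ be a star with center $i$ and leaves $1,\dots,5$. Set $T_i=\frac3{10}$. Give each leaf threshold 1, so that its constraint always holds. On ten equally likely outcomes $\omega_1,\dots,\omega_{10}$, let

$$F_{i1}=\{\omega_1,\omega_2\},\quad F_{i2}=\{\omega_3,\omega_4\},\quad F_{i3}=\{\omega_5,\omega_6\},\quad F_{i4}=\{\omega_6,\omega_7\},\quad F_{i5}=\{\omega_5,\omega_6,\omega_7\}.$$

Then $q=\frac1{10}(2,2,2,2,3)$, $r_{35}=r_{45}=\frac2{10}$ and $r_{34}=\frac1{10}$. All other $r_{jk}$ vanish. Every maximum-weight spanning tree contains $\{3,5\}$ and $\{4,5\}$, and hence omits $\{3,4\}$.

Let $x$ open exactly $i,1,2$. Then $\Delta=\frac1{10}$, and (4) holds because all boundary edges have weight zero. The set $X=\{3,4\}$ satisfies (6), and (7) becomes

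$$3y_i+y_1+y_2+y_3+y_4\le4.$$

The point $y$ that opens exactly $i,3,4,5$ violates this inequality. Yet it is feasible, since $g(y)-M=\frac1{10}(2+2+3-2-2)=T_i$.

The next proposition gives what can be retained. Below, $w$ is the vector from the proof of Proposition 2, and $q(B)$ and $w(B)$ denote sums over a set $B$.

**Proposition 3.** *Assume the hypotheses of Proposition 2, and let $X\subseteq N\setminus A$. Inequality (7) holds for every binary $y$ with $g(y)\le b$ in each of the following cases.*

*(a) $w_j\ge\max_{\ell\in A}w_\ell$ for all $j\in X$. This is so, in particular, if (6) holds with its sum taken over all tree neighbors of $j$.*

*(b) $r_{jk}=q_jq_k$ for all distinct $j,k\in N$, and $q_j\ge\max_{\ell\in A}q_\ell$ for all $j\in X$. This is so, in particular, if the events are independent and (6) holds as stated.*

*Proof.* The two special cases follow from $r\ge0$, $w_\ell\le q_\ell$ and $w_j\ge q_j-\sum_{k:\{j,k\}\in\mathcal T}r_{jk}$.

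Suppose a binary $y$ violates (7). Then $y_i=1$, and $y$ opens some set $B\subseteq A\cup X$ with $|B|=|A|$. Thus $B$ arises from $A$ by exchanging some nodes for equally many nodes of $X$. Since $M+w(A)\ge L(x)>b$, it suffices to show that $g(y)\ge M+w(A)$.

In case (a) we have $w(B)\ge w(A)$, so (5) gives the claim.

In case (b), let $c\in N$ maximize $q_c$, and put $\alpha=q_c\le1$. Apply (5) with the tree rooted at a node of $B$ having the largest $q$-value in $B$. For this rooting, each nonroot node $j$ has coefficient at least $(1-\alpha)q_j$. Hence

$$g(y)-M\ \ge\ (1-\alpha)q(B)+\alpha\max_{j\in B}q_j\ \ge\ (1-\alpha)q(A)+\alpha\max_{j\in A}q_j. \tag{8}$$

Return to the root $\rho\in A$, and delete the parent edges of the nodes in $A\setminus\{\rho\}$. The deleted weight is $q(A)-w(A)$, and each resulting component contains exactly one node of $A$. Let $\ell$ be the node of $A$ in the component of $c$. Joining $c$ to every node of $A\setminus\{\ell\}$ restores a spanning tree. Since $\mathcal T$ has maximum weight,

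$$q(A)-w(A)\ \ge\ \alpha\,(q(A)-q_\ell).$$

So $w(A)\le(1-\alpha)q(A)+\alpha q_\ell$, which is at most the right-hand side of (8). $\square$

## 4 Conclusion

The cover inequalities of [5] are ordinary covers of a nonnegative linear knapsack constraint, obtained by rooting Hunter's tree. Their validity follows, under the original hypotheses, from identity (5) and a choice of root. The extended inequalities are valid as stated for independent events. For dependent events the original extension condition is insufficient, and the usual extension rule for the linear knapsack provides a valid replacement.

## A Proof of Proposition 1

As in [5], we reduce from the maximum independent set problem, which is $\mathcal{NP}$-hard [7]. We use one added node in place of a pendant node for every vertex.

Given a graph $H$, form $G$ by adding a node $z$ adjacent to every vertex. Let $q_{ij}=1$ on the edges of $H$ and $q_{ij}=0$ on the edges at $z$, in both directions. Set $r_{ijk}=q_{ij}q_{ik}$, $T_i=\frac12$ and $W_{ij}=1$ throughout.

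The constraint of a closed node holds in both models. Suppose the open vertices of $H$ are independent. Then each open node $i$ has $q_{ij}x_j=0$ for all $j\in N(i)$, so (2) and (3) hold.

Suppose instead that two adjacent vertices $i,j$ of $H$ are open. Then the left-hand side of (2) at $i$ is 1. Also, (5) with $\mathcal T_i$ rooted at $j$ gives $g_i(x)\ge M_i+1$. Both constraints therefore fail.

Thus, in either model, $x$ is feasible exactly when its open vertices in $H$ form an independent set $I$. In that case $u(x)=x_z|I|$, so the optimal value is the independence number of $H$. $\square$
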